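\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\def\R{{\mathbb{R}}}
\def\ep{\varepsilon}
\def\phi{\varphi}
\def\be{\begin{equation}}
\def\en{\end{equation}}
\numberwithin{equation}{section}

\title{\large\bf LOG-CONCAVE MEASURES WITHOUT NEEDLES \\ ON $p$-BANACH SPACES
\thanks{Key words: Log-concave and hyperbolic measures, localization, dilation of sets,
non-locally convex spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For every $0<p<1$, we construct a separable $p$-Banach space and a log-concave probability
measure on it which is carried by a set with no four collinear points, and which gives every
convex Borel set measure zero or one. The localization lemma and the dilation inequality,
proved by Bobkov and Melbourne on complete locally convex spaces, both fail for this measure.
\end{abstract}


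\section{Introduction}

\noindent
In this note we ask whether localization is a consequence of the Brunn-Minkowski inequality
alone, or whether it also needs the local convexity of the underlying space.
We begin with the known results.

Following Borell [Bor], a Radon probability measure $\mu$ on a real Hausdorff topological
vector space $E$ is called log-concave, if
\be\label{BM}
\mu_*\big((1-t)A+tB\big)\ \geq\ \mu(A)^{1-t}\mu(B)^t
\en
for all Borel sets $A,B\subset E$ and all $0<t<1$. With the mean of order $\alpha$ in place of
the geometric mean, one obtains the $\alpha$-concave measures. The widest class,
$\alpha=-\infty$, consists of the hyperbolic measures. No linear functionals enter
these definitions.

The localization lemma of Lov\'asz and Simonovits [L-S], cf.\ also [F-G], reduces integral
inequalities on $\R^n$ to dimension one. Bobkov and Melbourne carried it over to infinite
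dimensions.

\vskip4mm
{\bf Theorem 1.1} ([B-M], Theorem 1.2). {\it Let $\mu$ be an $\alpha$-concave probability
measure on a complete locally convex space. If lower semicontinuous $\mu$-integrable
functions $u,v$ satisfy $\int u\,d\mu>0$ and $\int v\,d\mu>0$, then $\int u\,d\nu>0$ and
$\int v\,d\nu>0$ for some $\alpha$-concave probability measure $\nu$ supported on a segment.}

\vskip4mm
Their main application concerns the dilation of sets. Write $m_{[x,y]}$ for the uniform
distribution on the segment $[x,y]$, a point mass if $x=y$. For a Borel set $B$ and
$0<\delta<1$, put
$$
B^\delta=\big\{x\in E:\ m_{[x,y]}(B)>\delta\ \ {\rm for\ some}\ y\in E\big\}.
$$

\vskip2mm
{\bf Theorem 1.2} ([B-M], Theorem 6.1). {\it For any log-concave probability measure $\mu$
on a complete locally convex space, any Borel set $B$ and any $0<\delta<1$,
\be\label{dil}
\mu_*(B^\delta)\ \geq\ 1-\big(1-\mu(B)\big)^{1/\delta}.
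\en}

On $\R^n$ this is due to Nazarov, Sodin and Vol'berg [N-S-V]. There is a version for every
$\alpha>-\infty$, cf.\ [B-N], [F], [B-M].

The conclusions of both theorems are stated in terms of segments, and so they make sense on
any topological vector space. The closest spaces to try beyond the locally convex ones are the
$p$-Banach spaces, $0<p<1$. We describe such a space by its $p$-homogeneous norm,
$$
\|x+y\|\leq\|x\|+\|y\|,\qquad \|\lambda x\|=|\lambda|^p\,\|x\|,
$$
for which it is a complete metric space. The usual quasi-norm is $\|x\|^{1/p}$. It satisfies
the triangle inequality up to the factor $2^{1/p-1}$, which tends to 1 as $p\to1$.
For $p=1$ we have a Banach space, and Theorems 1.1--1.2 apply. They extend to no smaller $p$.

\vskip4mm
{\bf Theorem 1.3.} {\it For every $0<p<1$, there exist a separable $p$-Banach space $E$ and
a Radon probability measure $\mu$ on $E$ with the following properties.

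\vskip1mm
$a)$ $\mu$ is log-concave. Moreover, the inequality $(\ref{BM})$ is strict whenever its
right-hand side lies in $(0,1)$.

$b)$ $\mu(Z)=1$ for a $\sigma$-compact set $Z$ which meets every line in at most three points.

$c)$ Every convex Borel set has measure $0$ or $1$, and every bounded convex Borel set has
measure $0$.}

\vskip4mm
The number three in $b)$ is best possible. Indeed, if $A$ and $B$ are disjoint sets of
positive measure inside a set of full measure, then by (\ref{BM}) the latter meets
$\frac12(A+B)$. By $c)$, the measure has no atoms, and it cannot be bisected by convex
sets. Also, compact convex sets have measure zero, whereas on a complete locally convex
space they exhaust every Radon measure.

\vskip4mm
{\bf Theorem 1.4.} {\it Let $E$, $\mu$ and $Z$ be as in Theorem $1.3$.

\vskip1mm
$a)$ There are bounded Lipschitz functions $u,v$ on $E$ with $\int u\,d\mu>0$ and
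$\int v\,d\mu>0$, such that no hyperbolic probability measure supported on a segment, or on
any finite dimensional subspace, gives positive integrals to both.

$b)$ $B^\delta=B$ for every Borel set $B\subset Z$ and every $0<\delta<1$.}

\vskip4mm
Thus localization fails even for Lipschitz functions, and even when the needle may belong to
the widest of Borell's classes and have any finite dimension. In particular, $\mu$ is not a
weak limit of finite dimensional hyperbolic measures. The inequality (\ref{dil}) cannot be
saved by weakening its right-hand side: only the trivial bound $\mu(B^\delta)\geq\mu(B)$ remains.

Ambrosio, Gennaioli, Savar\'e and Shaposhnikov have recently constructed a log-concave measure
on a Hilbert space which is singular to all its non-zero shifts ([A-G-S-S], Theorem 4.1).
So fixed directions may be useless already in that setting. Segments, however, are always
available there. On a separable Banach space, any two probability measures with bounded
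densities with respect to a log-concave measure admit a coupling $(X,Y)$ such that
$(1-t)X+tY$ has a bounded density for all $t\in[0,1]$ (ibid., Theorem 2.4).
For our measure, if $(1-t)X+tY$ has a density for just four values of $t$, then $X=Y$ a.s.,
by Theorem 1.3\,$b)$. A related question, whether the Brunn-Minkowski inequality implies
displacement convexity of entropy, is answered positively on weighted Riemannian manifolds
in [M-P-R]. We know of no earlier example, on any topological vector space, of a log-concave
measure without localization.

The space $E$ is built together with the measure. Starting from a random vector which satisfies
(\ref{BM}) approximately, we enlarge the space and add a small perturbation which reduces the error.
This is done by imposing linear relations among triples of new vectors. The triples are arranged
locally as a tree, and for $p<1$ such relations neither shorten the old vectors nor align
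four points. As in Roberts' compact convex set without extreme points [R], the
construction rests on the fact that an average of small vectors may be large. The way we define
the norm of the enlarged space is the standard push-out; see [K-P-R] for background on
non-locally convex spaces.

Section 2 treats trees of triples and the enlargement of the space. In Section 3 we prepare
two kinds of perturbations, and in Section 4 we use them to define $\mu$. The inequality
(\ref{BM}) is proved in Section 5, and the proof of Theorem 1.3 is completed in Section 6.
Theorem 1.4 is derived in Section 7.


\section{Trees of triples and extensions of the space}

\noindent
Fix $0<p<1$ and put $\kappa=1-2^{p-1}$. For a finite array of numbers $w=(w_i)$, write
$\|w\|_p=\sum|w_i|^p$. A subspace always carries the induced norm.

To measure how far four points are from a line, fix distinct reals $s_1,\dots,s_4$. Let
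$\Lambda=(\lambda_{il})$ be a $2\times4$ matrix whose kernel is spanned by $(1,1,1,1)$ and
$(s_1,\dots,s_4)$. All its $2\times2$ minors are non-zero, since no non-zero vector with at most
two non-zero entries is orthogonal to both of these vectors. For points $x_1,\dots,x_4$ of a
$p$-Banach space, put
$$
\Phi(x_l)=\Phi(x_1,\dots,x_4)=\sum_{i=1}^2\Big\|\sum_{l=1}^4\lambda_{il}x_l\Big\|.
$$
This functional is subadditive, does not exceed $\|\Lambda\|_p\max\|x_l\|$, and vanishes when
$x_l=x+s_lh$. The objects constructed below do not depend on $\Lambda$, and the assertions about
$\Phi$ hold for every such $\Lambda$.

Let $G$ be a finite set and $H$ a finite family of triples $e=(x_e,y_e,z_e)$ of distinct points
of $G$, with numbers $t_e\in(0,\frac12]$ attached. For $c\in\R^H$, put
$$
\partial c=\sum_e c_e\big(1_{z_e}-(1-t_e)1_{x_e}-t_e1_{y_e}\big)\in\R^G,\qquad
T(c)=\sum_e|t_ec_e|^p.
$$
We call $H$ a forest, if the bipartite graph joining every triple to its three points has no
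cycles. For $w\in\R^G$, let $\|w\|_{p,H}$ be the sum of $|w(g)|^p$ over the points $g$ which
belong to some triple of $H$.

\vskip4mm
{\bf Lemma 2.1.} {\it Let $H$ be a forest.

$a)$ For all $c\in\R^H$, we have $\max|c_e|^p\leq\|\partial c\|_p$ and
$\kappa T(c)\leq\|\partial c\|_p$.

$b)$ Let $g_1,\dots,g_4\in G$, not necessarily distinct, and $w^i=\sum_l\lambda_{il}1_{g_l}$.
Then, for all $c^1,c^2\in\R^H$,
$$
T(c^1)+T(c^2)\ \leq\ C_0\sum_{i=1}^2\|w^i-\partial c^i\|_{p,H},
$$
where $C_0$ depends on $p$ and $\Lambda$ only.}

\vskip4mm
{\bf Proof.} Removing a triple $e$ splits its tree into three branches, containing $x_e$, $y_e$
and $z_e$. The coefficients of every triple add up to zero. Hence the sums of $\partial c$ over
the three branches are
\be\label{branch}
-(1-t_e)c_e,\qquad -t_ec_e,\qquad c_e.
\en
This gives the first bound in $a)$.

Next, let some points of $G$ be marked, in such a way that no triple has marked points in all
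three of its branches. We claim that, if $w$ vanishes at all unmarked points, then
\be\label{clean}
\kappa T(c)\leq\|w-\partial c\|_{p,H}.
\en
Root every tree at a point, a marked one if there is any. Every triple then has one parent and
two children. Call a non-root point clean, if neither it nor any of its descendants is marked.
Each triple has at least one clean child, and it has two if its parent is clean.

Let $m_{e,g}\in\{1,(1-t_e)^p,t_e^p\}$ be the $p$-th power of the absolute value of the
coefficient of $g$ in $e$. If $g$ is a clean child of $e$, then $w(g)=0$, and so
$$
m_{e,g}|c_e|^p-\sum_{e':\ g\ {\rm is\ the\ parent\ of}\ e'}m_{e',g}|c_{e'}|^p\ \leq\
|(w-\partial c)(g)|^p.
$$
Add these inequalities over all clean points. If the parent of $e$ is not clean, the total
coefficient of $|c_e|^p$ is at least $t_e^p$. If it is clean, this coefficient is at least
$$
t_e^p+(1-t_e)^p-1\ \geq\ t_e^p-t_e\ \geq\ \kappa t_e^p.
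$$
This proves (\ref{clean}). With no marked points and $w=0$, we get the second bound in $a)$.

For $b)$, mark $g_1,\dots,g_4$ and put $R=\sum_i\|w^i-\partial c^i\|_{p,H}$. By (\ref{clean}),
we may assume that some triple $e$ has marked points in all three branches. Two of the branches
then contain $g_l$ for exactly one index $l$ each; let these indices be $l'$ and $l''$.
By (\ref{branch}), there are numbers $m',m''$ such that
$$
|\lambda_{il'}-m'c^i_e|^p\leq R,\qquad|\lambda_{il''}-m''c^i_e|^p\leq R\qquad(i=1,2).
$$
So an invertible $2\times2$ submatrix of $\Lambda$ is entrywise within $R^{1/p}$ of a singular
matrix. Hence $R$ is bounded below by a positive constant depending on $p$ and $\Lambda$.
It remains to note that $\kappa(T(c^1)+T(c^2))\leq R+\|\Lambda\|_p$, by $a)$.
\qed

\vskip4mm
We now describe the errors which a perturbation of size $r$ is able to cancel. Let $E$ be a
separable $p$-Banach space, and let $V\subset E$ be a finite set containing 0. Let $M$ be the maximum
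of the norm on the absolutely convex hull of $V$. Given $r>0$, $\beta\geq0$ and
$\tau\in(0,\frac12]$, assume that
\be\label{small}
\frac{\beta}{\kappa}+\theta\leq r,\qquad{\rm where}\quad\theta=\frac{M\tau^{p(1-p)}}{\kappa}.
\en
A pair $(t,d)\in(0,\frac12]\times E$ will be called admissible, if
$$
d=t(h+v),\qquad\|h\|\leq\beta,\quad v\in V,\quad{\rm and}\ \ v=0\ \ {\rm in\ case}\ t>\tau.
$$

\vskip2mm
{\bf Proposition 2.2.} {\it Let $(t_j,d_j)_{j\in J}$ be a non-empty finite family of admissible
pairs, and let $\ep>0$. There exist a separable $p$-Banach space $F\supset E$, a finite set $G$,
vectors $f_g\in F$ $(g\in G)$ with $\|f_g\|\leq r$, and permutations $\pi_j,\pi'_j$ of $G$,
such that
\be\label{rel}
\big\|d_j+f_g-(1-t_j)f_{\pi_jg}-t_jf_{\pi'_jg}\big\|\leq\ep\qquad(j\in J,\ g\in G).
\en
Moreover, for all $x_1,\dots,x_4\in E$ and $g_1,\dots,g_4\in G$,
\begin{align}
\Phi(x_l)&\leq\Big(1+\frac{C_0(\beta+M)}{r}\Big)\,\Phi(x_l+f_{g_l}),\label{mult}\\
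\Phi(x_l)&\leq\Phi(x_l+f_{g_l})+\theta\|\Lambda\|_p,\qquad{\it provided\ that}\ \ C_0\beta+\theta\leq r.
\label{add}
\end{align}}

{\bf Proof.} Let $M'$ be the maximum of the norm on the absolutely convex hull of the $d_j$.
Choose $\zeta\in(0,1)$ with $3r\zeta+2M'\zeta^{1-p}\leq\ep$, and put
$\ell=(9|J|)^{1/\zeta}/\zeta$.

\vskip2mm
{\it Step} 1: The space. Free groups are residually finite, cf.\ [Ly-S]. Hence there is a finite
group $G$ with elements $a_j,a'_j$ $(j\in J)$, such that no non-empty reduced word of length at
most $2\ell$ in these letters equals the identity. Put $\pi_jg=ga_j$ and $\pi'_jg=ga'_j$.
To each pair $e=(j,g)$ assign the triple $(ga_j,ga'_j,g)$, with $t_e=t_j$ and $d_e=d_j$.

Every point belongs to $3|J|$ triples. The triples correspond to edge-disjoint paths
$ga_j,\,g,\,ga'_j$ in the Cayley graph. So a cycle through at most $\ell$ triples would give a
closed walk of length at most $2\ell$ without repeated edges, which is impossible. Thus any
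family of at most $\ell$ triples is a forest.

For a vector $c$ indexed by all the triples, put $Dc=\sum c_ed_e$. On $F=E\oplus\R^G$ define
$$
\|x+w\|_F=\inf_c\big\{\|x-Dc\|+r\|w-\partial c\|_p+\ep\|c\|_p\big\}.
$$
This is a $p$-homogeneous norm. It is equivalent to $\|x\|+\|w\|_p$, because $D$ and $\partial$
are defined on a finite dimensional space. The vectors $f_g=1_g$ satisfy $\|f_g\|_F\leq r$ and
(\ref{rel}).

\vskip2mm
{\it Step} 2: Reduction to a forest. Let $c^1,c^2$ be two coefficient vectors, not both zero.
Give the triple $e$ the weight $|c^1_e|^p+|c^2_e|^p$, and let $m$ be the total weight. Let $H_0$
consist of the triples of weight at least $\zeta m$, and let $H_{k+1}$ consist of the triples
which have a common point with a triple of $H_k$. For some $k\leq1/\zeta$, the weight of
$H_{k+1}\setminus H_k$ is at most $\zeta m$. The family $H=H_k$ has at most $\ell$ members,
so it is a forest.

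Let $\bar c^i$ be the restriction of $c^i$ to $H$. For arbitrary $w^1,w^2\in\R^G$,
$$
R:=\sum_i\|w^i-\partial\bar c^i\|_{p,H}\ \leq\ \sum_i\|w^i-\partial c^i\|_p+3\zeta m.
$$
Also $\sum_{e\notin H}|c^i_e|\leq(\zeta m)^{(1-p)/p}\,m$, which gives
$\|D(c^i-\bar c^i)\|\leq M'\zeta^{1-p}m$. By the choice of $\zeta$,
\be\label{red}
rR+\sum_i\|D(c^i-\bar c^i)\|\ \leq\ \sum_i\big(r\|w^i-\partial c^i\|_p+\ep\|c^i\|_p\big).
\en
For $\bar c=\bar c^i$, admissibility gives
$\|D\bar c\|\leq\beta T(\bar c)+M\big(\sum_{t_e\leq\tau}t_e|\bar c_e|\big)^p$.
The last sum is at most $T(\bar c)^{1/p}$, and also at most
$(\tau\max|\bar c_e|)^{1-p}\,T(\bar c)$. By Lemma 2.1\,$a)$, we get
\be\label{Dc}
\|D\bar c\|\ \leq\ \beta T(\bar c)+\min\big\{MT(\bar c),\ \theta\|\partial\bar c\|_p\big\}.
\en

{\it Step} 3: Conclusion. First take $w^1=w^2=0$ and $c^2=0$. By (\ref{Dc}), Lemma 2.1\,$a)$ and
(\ref{small}), we have $\|D\bar c^1\|\leq rR$. Then (\ref{red}) shows that
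$\|Dc\|\leq r\|\partial c\|_p+\ep\|c\|_p$ for all $c$. Hence $\|x\|_F=\|x\|$ on $E$.

Now take $w^i=\sum_l\lambda_{il}1_{g_l}$ and $x^i=\sum_l\lambda_{il}x_l$. We have
$$
\Phi(x_l)\leq\sum_i\big(\|x^i-Dc^i\|+\|D(c^i-\bar c^i)\|+\|D\bar c^i\|\big).
$$
By (\ref{Dc}) and Lemma 2.1\,$b)$, the sum $\sum_i\|D\bar c^i\|$ is at most $C_0(\beta+M)R$, and
also at most $(C_0\beta+\theta)R+\theta\|\Lambda\|_p$. Applying (\ref{red}) and taking the infimum
over $c^1,c^2$, we obtain (\ref{mult}) and (\ref{add}).
\qed


\section{Two kinds of perturbations}

\noindent
For a map $S$ with values in a vector space, we call
$$
\Delta_tS(x,y,z)=S(z)-(1-t)S(x)-tS(y)
$$
the defect of the triple $(x,y,z)$. Lebesgue measure is denoted by $|\cdot|$.

We use three classical facts. The first is the Pr\'ekopa-Leindler inequality, cf.\ [Pr]:
if $P$ has a log-concave density on $\R^n$ and non-negative Borel functions satisfy
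$h((1-t)x+ty)\geq f(x)^{1-t}g(y)^t$, then $\int h\,dP\geq(\int f\,dP)^{1-t}(\int g\,dP)^t$.
The second follows from the Loomis-Whitney inequality [L-W]: for compact $D\subset[0,1]^n$ and
$1\leq m\leq n$, there is a set of $m$ coordinates such that the points of the cube which agree
outside this set with some point of $D$ have measure at least $|D|^{1-m/n}$.
The third follows from the bounded differences inequality [McD]: the expected proportion of
coordinates in which a uniform point of $[0,1]^n$ has to be changed to enter a compact set $D$
is at most $\big(\frac1{2n}\log\frac1{|D|}\big)^{1/2}$.

The first perturbation cancels admissible defects, and does so inside any three sets which are not
too small. We keep the assumption (\ref{small}).

\vskip4mm
{\bf Proposition 3.1.} {\it Let $\cal F$ be a non-empty totally bounded set of admissible pairs,
and let $\delta>0$, $0<\eta<1$. There exist a separable $p$-Banach space $\bar E\supset E$, a cube
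$Q=[0,1]^n$ and a map $N:Q\to\bar E$, with $\|N\|\leq r$ and
$\|N(x)-N(y)\|\leq{\rm const}\cdot\max_i|x_i-y_i|$, which has the following properties.

\vskip1mm
$a)$ If $(t,d)\in\cal F$ and $A,B,C\subset Q$ are Borel sets of measure at least $\eta$, then
$\|d+\Delta_tN(x,y,z)\|\leq\delta$ for some $x\in A$, $y\in B$, $z\in C$.

$b)$ If $D\subset Q$ is compact and $0<t\leq\frac12$, then
$$
\big|\{z\in Q:\ \|N(z)-N(x)\|\leq4rt^p\ \ {\it for\ some}\ x\in D\}\big|\ \geq\ |D|^{1-t}.
$$

$c)$ The inequalities $(\ref{mult})$ and $(\ref{add})$ hold with $N(q_l)$ in place of $f_{g_l}$,
for all $q_1,\dots,q_4\in Q$.}

\vskip4mm
{\bf Proof.} Choose finitely many $(t_j,d_j)\in\cal F$ such that every $(t,d)\in\cal F$ satisfies
$\|d-d_j\|+2r|t-t_j|^p\leq\delta/4$ for some $j$. Apply Proposition 2.2 to them with
$\ep=\delta/4$. Divide $[0,1)$ into equal intervals $I_g$, $g\in G$, and let $W:\R\to F$ be the
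1-periodic function equal to $f_g$ on $I_g$. Choose $\sigma>0$ and then $n$, so that
$$
\sigma|G|<1,\qquad\sigma|G|\,\big(3r+\max_j\|d_j\|\big)\leq\frac\delta4,\qquad
6r\Big(\frac{\log(2/\eta)}{2n}\Big)^{1/2}\leq\frac\delta4,\qquad n^{1-p}\geq L:=\frac{|G|}\sigma.
$$
Let $\bar E$ be the $L_p$-space of $F$-valued functions on $\{1,\dots,n\}\times[0,1]$, with the
norm $\frac1n\sum_i\int_0^1\|f(i,s)\|\,ds$. It contains $E$ as constant functions. Put
$$
N(q)(i,s)=W(q_i+\sigma s).
$$
All values of this function are among the $f_g$. Hence $\|N\|\leq r$, and $c)$ follows by
integration. Since $W$ has $|G|$ jump points in a period,
\be\label{lip}
\|N(x)-N(y)\|\ \leq\ \frac{2r}n\sum_{i=1}^n\min\{1,L|x_i-y_i|\}.
\en

$a)$ Pick $j$ for the given pair $(t,d)$. Let $z$ be uniform in $Q$. Define $x_i$ and $y_i$ by
translating $z_i$ from its interval $I_g$ to $I_{\pi_jg}$ and to $I_{\pi'_jg}$, respectively.
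Then $x$ and $y$ are uniform, as well. Unless $z_i$ is within $\sigma$ of the right end of its
interval, which has probability $\sigma|G|$, the function $d_j+\Delta_{t_j}N(x,y,z)$ has norm at
most $\ep$ at all points $(i,s)$, by (\ref{rel}). So its expected norm in $\bar E$ is at most
$\delta/2$.

Move $x,y,z$ into compact subsets of $A,B,C$ of measure at least $\eta/2$, changing as few
coordinates as possible. By (\ref{lip}) and the choice of $n$, this adds at most $\delta/4$ on
average. Passing from $(t_j,d_j)$ to $(t,d)$ adds at most $\delta/4$ more.

$b)$ If $nt\geq1$, apply the Loomis-Whitney inequality with $m=\lceil nt\rceil\leq2nt$. By
(\ref{lip}), changing $m$ coordinates changes $N$ by at most $4rt$. If $nt<1$, use the set
$(1-t)D+tQ$, which has measure at least $|D|^{1-t}$. Here $N$ changes by at most
$2rLt\leq2rLn^{p-1}t^p\leq2rt^p$.
\qed

\vskip4mm
The second perturbation is an ordinary log-concave vector. It is very small with high
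probability, but its range is so large that the range of the sum becomes almost convex.

\vskip4mm
{\bf Lemma 3.2.} {\it Let $K$ be a non-empty compact subset of a non-zero $p$-Banach space, and
let $\delta>0$. There is a Euclidean ball $U$ in a finite dimensional subspace, centered at $0$ and of
arbitrarily large diameter, such that every point of every segment with endpoints in $K+U$ is
within $\delta$ of $K+U$.

Given also $\ep,\eta>0$ and $K'\geq1$, there is a probability measure $\nu$ on $U$, with a positive
log-concave density, such that $\nu\{\|u\|>\ep\}\leq\eta$ and
\be\label{iso}
\nu(D_\ep)\geq\min\{1/2,\,K'\nu(D)\}
\en
for all compact $D\subset U$. Here $D_\ep$ is the closed $\ep$-neighborhood of $D$ in $U$.}

\vskip4mm
{\bf Proof.} Take a finite $\frac\delta4$-net $K_0\subset K$ and a non-zero finite dimensional
subspace containing it, with a Euclidean norm $|\cdot|_2$. Let $b$ be the Euclidean diameter of
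$K_0$, and let $U$ be the ball of radius $R$. If $h,h'\in K_0$, $u\in U$ and $x=(1-t)h+th'+u$, then
$$
(1-t)|x-h|_2^2+t|x-h'|_2^2=|u|_2^2+t(1-t)|h-h'|_2^2\leq R^2+b^2.
$$
So $x$ is within Euclidean distance $b^2/R$ of $h+U$ or of $h'+U$. For large $R$, it is thus within
$\delta/2$ of $K+U$. Replacing the endpoints of a segment by points of $K_0+U$ costs at most
$\delta/2$, which proves the first assertion.

Choose $0<a<R/2$ such that $|u|_2\leq4a$ implies $\|u\|\leq\ep$. Let $\nu$ have density proportional
to $e^{-\lambda|u|_2}$ on $U$. For large $\lambda$, we have
$\nu\{|u|_2>2a\}\leq\min\{\eta,\frac12\}$. If $D$ meets the ball $\{|u|_2\leq2a\}$, then $D_\ep$
contains this ball. Otherwise, $u\mapsto u-au/|u|_2$ maps $D$ injectively into $D_\ep$, has Jacobian
at least $2^{-\dim U}$, and multiplies the density by $e^{\lambda a}$. So (\ref{iso}) holds for
large $\lambda$.
\qed


\section{Construction of the measure}

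\noindent
For a large integer $m$, put
$$
r_k=(k+m)^{-2},\qquad\xi_k=\frac3{p(k+m)},\qquad\beta_k=20\,\xi_k^p\,r_{k-1}.
$$
Then $\beta_k/r_k\to0$. We fix $m$ so that $\xi_k<1$ and $\beta_k\leq\kappa r_k/2$ for all $k\geq1$.
Since $(1-\xi_k)^p\leq1-\frac3{k+m}<r_k/r_{k-1}$, we have
$$
\gamma_k:=r_k-(1-\xi_k)^p\,r_{k-1}\in(0,r_k).
$$
The $k$-th perturbation will have size of order $r_k$, and will cancel the fraction $\xi_k$ of the
current defect.

We construct increasing separable $p$-Banach spaces $E_k$, finite dimensional convex bodies
$\Omega_k$, probability measures $P_k$ with positive log-concave densities on $\Omega_k$, and
continuous maps $S_k:\Omega_k\to E_k$. They come with numbers $\tau_k\in(0,\frac12]$ and finite sets
$V_k\ni0$. We let $M_k$ be the maximum of the norm on the absolutely convex hull of $V_k$, and put
$$
\delta_k=\gamma_k\tau_k^p,\qquad\theta_k=M_k\tau_k^{p(1-p)}/\kappa.
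$$
Before the $k$-th stage, the following conditions will hold.

\vskip2mm
(I) The set
${\cal D}_{k-1}=\{t^{-1}\Delta_tS_{k-1}(x,y,(1-t)x+ty):\ x,y\in\Omega_{k-1},\ 0<t\leq\frac12\}$
is totally bounded, and $V_k\subset E_{k-1}$ is an $r_k$-net for it.

\vskip1mm
(II) For all $x,y\in\Omega_{k-1}$ and $t\in[0,1]$, there is $z\in\Omega_{k-1}$ with
$\|\Delta_tS_{k-1}(x,y,z)\|\leq\delta_k/2$.

\vskip1mm
(III) $\theta_j\leq r_{j+1}/2$ for all $j\leq k$.

\vskip2mm
To start, let $\Omega_0$ be a point, $E_0=V_0=V_1=\{0\}$, $S_0=0$, $\tau_0=\tau_1=\frac12$, and
$\ep_0=\eta'_0=1$. The $k$-th stage consists of five steps, whose order matters.

\vskip2mm
{\it Step} 1: Thresholds. By (II) and the uniform continuity of $S_{k-1}$, there is $w_k\in(0,1]$
such that, for all $x,y,t$,
\be\label{w}
P_{k-1}\{z:\ \|\Delta_tS_{k-1}(x,y,z)\|\leq\delta_k\}\geq w_k.
\en
Put
\be\label{eta}
K_k=\frac1{w_k\tau_k},\qquad\chi_k=(2K_k)^{-1/\tau_k},\qquad
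\eta_k=\Big(\frac{\chi_k}{2K_k}\Big)^{1/\tau_k}.
\en
Note that $\eta_k\leq\tau_k$. Choose $\psi_k\in(0,\frac12)$ so that
\be\label{psi}
\|S_{k-1}((1-s)x+sy)-S_{k-1}(x)\|\leq\delta_k\qquad(x,y\in\Omega_{k-1},\ 0\leq s\leq2\psi_k),
\en
and put
$\eta'_k=\min\big\{\eta'_{k-1}/3,\ \eta_k/2-(\eta_k/2)^{1/(1-\psi_k)}\big\}$.

\vskip2mm
{\it Step} 2: The first perturbation. Let ${\cal F}_k$ consist of the pairs $(t,\,t(\xi_kh+v))$,
where $\tau_k\leq t\leq\frac12$, $\|h\|\leq20r_{k-1}$, $v\in V_{k-1}$, $v=0$ in case
$t\geq\tau_{k-1}$, and
$$
t(h+v)=\Delta_tS_{k-1}(x,y,z)\quad{\rm for\ some}\ x,y,z\in\Omega_{k-1}.
$$
By the last condition, $h$ stays in a compact set, so ${\cal F}_k$ is totally bounded. Apply
Proposition 3.1 to $E_{k-1}$ and ${\cal F}_k$, with
$$
r=r_k,\quad\beta=\beta_k,\quad V=V_{k-1},\quad\tau=\tau_{k-1},\quad\delta=\delta_k,\quad\eta=\eta'_k/3.
$$
The condition (\ref{small}) holds by (III). We obtain $N_k:Q_k\to\bar E_{k-1}$.

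\vskip2mm
{\it Step} 3: Curvature. Let $\omega_i$ be the coordinates of $\omega\in\Omega_{k-1}$, and define
$$
\Gamma_k(\omega)=\sigma_k\,(\omega_i,\omega_i^2)_i\in\R^{2\dim\Omega_{k-1}}.
$$
Equip the latter space with the norm $\max_j|x_j|^p$. Let $E_k$ be its direct sum with
$\bar E_{k-1}$, normed by the sum of the two norms. Choose $\sigma_k>0$ so small that, for all
$x,y,t$,
\be\label{Gamma}
\|\Gamma_k\|\leq\delta_k,\qquad\|\Delta_t\Gamma_k(x,y,(1-t)x+ty)\|\leq r_kt^p.
\en
Put $S'_k(\omega,q)=S_{k-1}(\omega)+N_k(q)+\Gamma_k(\omega)$.

Let ${\cal D}_k$ be defined as in (I), but with the map $S'_k$. This set is totally bounded.
Indeed, the contribution of $S_{k-1}$ is ${\cal D}_{k-1}$, and that of $\Gamma_k$ is a bounded
subset of a finite dimensional space. The contribution of $N_k$ consists of the vectors
$$
t^{-1}\big(N_k((1-t)x+ty)-N_k(x)\big)-\big(N_k(y)-N_k(x)\big).
$$
Here the first term has norm $O(t^{1-p})$, while for $t$ bounded away from zero these vectors
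form a compact set.

\vskip2mm
{\it Step} 4: The next scale. Put
\be\label{eps}
\ep_k=\min\Big\{\delta_k,\ \frac{\ep_{k-1}}2,\ \frac{2^{-k}\sigma_k^p\,r_{k+1}}{1+M_k}\Big\}.
\en
Let $V_{k+1}\ni0$ be a finite $r_{k+1}$-net for ${\cal D}_k$. Choose $\tau_{k+1}\leq\tau_k/2$ so
small that
\be\label{theta}
\theta_{k+1}\leq\min\{\ep_k,\ r_{k+2}/2\}.
\en

{\it Step} 5: The second perturbation. Apply Lemma 3.2 to the range of $S'_k$, with
$\delta=\delta_{k+1}/2$, $\ep=\ep_k$, $\eta=\eta'_k/3$ and $K'=2K_k/\chi_k$. We obtain a ball
$U_k\subset E_k$ of diameter at least $k$, in which we fix linear coordinates, and a measure
$\nu_k$ on it. Let $P'_k$ be the product of Lebesgue measure on $Q_k$ and $\nu_k$, and put
$$
\Omega_k=\Omega_{k-1}\times Q_k\times U_k,\qquad P_k=P_{k-1}\otimes P'_k,\qquad
S_k(\omega,q,u)=S'_k(\omega,q)+u.
$$
Adding the linear term $u$ does not change ${\cal D}_k$. Thus (I)--(III) hold for the next stage.

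\vskip2mm
Let $E$ be the completion of $\bigcup E_k$, and let $\Omega=\prod_k(Q_k\times U_k)$, with the
product measure $P=\bigotimes P'_k$. We regard $S_k$ as a function on $\Omega$, as well. The sets
$$
\Omega^{(j)}=\{\|u_k\|\leq\ep_k\ \ {\rm for\ all}\ k\geq j\}
$$
are compact. Since $\sum\eta'_k<\infty$, their union $\Omega^*$ has probability one. On
$\Omega^{(j)}$ we have $\|S_k-S_{k-1}\|\leq3r_k$ for $k\geq j$, so $S_k$ converges there uniformly
to a continuous map $S$. We define
$$
\mu=PS^{-1},\qquad Z=S(\Omega^*).
$$
The set $Z$ is $\sigma$-compact, and $\mu(Z)=1$.

Note that $\mu$ has unbounded support. Indeed, $\Omega^{(k+1)}$ has positive probability and is
independent of $S_k$. Hence the ball of radius $1+3\sum r_j$ around any point of $S_k(\Omega_k)$
has positive measure, while $S_k(\Omega_k)$ has diameter at least $k$.


\section{The Brunn-Minkowski inequality}

\noindent
Fix $0<t\leq\frac12$. We call a triple $x,y,z\in\Omega_k$ good, if
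\be\label{good}
\Delta_tS_k(x,y,z)=t(h+v),\qquad\|h\|\leq20r_k,\quad v\in V_k,\quad
v=0\ \ {\rm in\ case}\ t\geq\tau_k.
\en
We show that a good triple can be found when $t$ or one of the sets is small for the $k$-th stage,
and that otherwise a good triple can be continued through this stage.

\vskip4mm
{\bf Lemma 5.1.} {\it Let $k\geq1$, and let $a,b,c\in(0,1]$ satisfy $a^{1-t}b^t+c>1$. Assume that
$t<\tau_k$ or $\min\{a,b,c\}<\eta_k$. If $A,B,C\subset\Omega_k$ are compact sets of measure at
least $a,b,c$, respectively, then some triple in $A\times B\times C$ satisfies $(\ref{good})$
with $\|h\|\leq14r_k$.}

\vskip4mm
{\bf Proof.} Put $\rho=a^{1-t}b^t$. Any set of measure at least $\rho$ meets $C$.

\vskip2mm
{\it Case} 1: $t<\tau_k$. Write the points of $\Omega_k$ as $x=(x',q_x)$, with
$x'\in\Omega_{k-1}\times U_k$ and $q_x\in Q_k$. Consider the compact set of all $z$ such that, for
some $x\in A$ and $y\in B$,
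$$
z'=(1-t)x'+ty',\qquad\|N_k(q_z)-N_k(q_x)\|\leq4r_kt^p.
$$
Let $f(x')$ and $g(y')$ be the measures of the sections of $A$ and $B$ over $x'$ and $y'$.
By Proposition 3.1\,$b)$, the section of our set over $(1-t)x'+ty'$ has measure at least
$f(x')^{1-t}g(y')^t$. By the Pr\'ekopa-Leindler inequality, this set has measure at least $\rho$,
and so it meets $C$.

For the resulting triple, the defect of $N_k$ has norm at most $6r_kt^p$, that of $\Gamma_k$ has
norm at most $r_kt^p$, and that of $u$ is zero. The defect of $S_{k-1}$ lies in $t{\cal D}_{k-1}$.
By (I), we get (\ref{good}) with $\|h\|\leq8r_k$.

\vskip2mm
From now on, $t\geq\tau_k$, so that $\delta_k\leq r_kt^p$. Put $Y(q,u)=N_k(q)+u$. For a compact set
$D\subset Q_k\times U_k$, let $D^+$ be the set of all $z$ such that
$\|Y(z)-Y(x)\|\leq4r_k\tau_k^p$ for some $x\in D$. We claim that
\be\label{exp}
P'_k(D)\geq s,\quad0<s\leq\frac{\chi_k}{2K_k}\qquad\Longrightarrow\qquad P'_k(D^+)\geq K_ks.
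\en
Let $f(u)$ be the measure of the section of $D$ over $u$. If
$\int_{\{f\leq\chi_k\}}f\,d\nu_k\geq s/2$, apply Proposition 3.1\,$b)$ with $\tau_k$ to these
sections. As $f^{1-\tau_k}\geq2K_kf$ for $f\leq\chi_k$, the claim follows. Otherwise, the compact
set $\{f\geq\chi_k\}$ has measure at least $s/2$. By (\ref{iso}), its $\ep_k$-neighborhood has
measure at least $K_ks/\chi_k$. Over each point of this neighborhood, $D^+$ has a section of
measure at least $\chi_k$. This proves (\ref{exp}).

\vskip2mm
{\it Case} 2: $t\geq\tau_k$ and $\min\{a,b\}<\eta_k$. Then
$\rho\leq\eta_k^{\tau_k}=\chi_k/(2K_k)$. Choose $\omega_x,\omega_y\in\Omega_{k-1}$ over which the
sections $A'$ of $A$ and $B'$ of $B$ have $P'_k$-measure at least $a$ and $b$. Let $D$ be the set of
all $z\in Q_k\times U_k$ such that $\|\Delta_tY(x,y,z)\|\leq6r_kt^p$ for some $x\in A'$, $y\in B'$.
The argument of Case 1, applied on $U_k$, gives $P'_k(D)\geq\rho$. By (\ref{w}) and (\ref{exp}),
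the set
$$
\{\omega:\ \|\Delta_tS_{k-1}(\omega_x,\omega_y,\omega)\|\leq\delta_k\}\times D^+
$$
has measure at least $w_kK_k\rho\geq\rho$, so it meets $C$. The resulting triple has defect of norm
at most $\delta_k+3\delta_k+6r_kt^p+4r_kt^p\leq14r_kt^p$, where $3\delta_k$ accounts for $\Gamma_k$.

\vskip2mm
{\it Case} 3: $t\geq\tau_k$ and $c<\eta_k$. Since
$$
t(2-a-b)\leq1-\big((1-t)a+tb\big)\leq1-\rho<c,
$$
we have $P_k(A\cap B)>1-c/\tau_k$. Choose $\omega_z\in\Omega_{k-1}$ over which the section $C'$ of
$C$ has measure at least $c$. By (\ref{w}) and (\ref{exp}), the set
$$
\{\omega:\ \|S_{k-1}(\omega)-S_{k-1}(\omega_z)\|\leq\delta_k\}\times(C')^+
$$
has measure at least $w_kK_kc=c/\tau_k$. So it contains a point $x\in A\cap B$. For some $z\in C$,
we then have $\|S_k(z)-S_k(x)\|\leq3\delta_k+4r_kt^p$, and we may take the triple $(x,x,z)$.
\qed

\vskip4mm
For a compact set ${\cal A}\subset\Omega$ and $x\in\Omega_k$, let $P({\cal A}|x)$ be the measure of
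the section of $\cal A$ over $x$. This function of $x$ is upper semicontinuous. Given compact sets
${\cal A},{\cal B},{\cal C}\subset\Omega$, we call a triple $x,y,z\in\Omega_k$ heavy, if
$P({\cal A}|x)$, $P({\cal B}|y)$ and $P({\cal C}|z)$ are all at least $\eta'_{k+1}$.

\vskip4mm
{\bf Lemma 5.2.} {\it If $k\geq1$ and $t\geq\tau_k$, then every good and heavy triple in
$\Omega_{k-1}$ extends to a good and heavy triple in $\Omega_k$.}

\vskip4mm
{\bf Proof.} Let $(x,y,z)$ be the given triple, with defect $t(h+v)$ as in (\ref{good}). The set of
$(q,u)$ such that $P({\cal A}|x,q,u)\geq\eta'_{k+1}$ has measure at least
$\eta'_k-\eta'_{k+1}\geq2\eta'_k/3$. Its part with $\|u\|\leq\ep_k$ has measure at least
$\eta'_k/3$. So we may fix $u_x$ with $\|u_x\|\leq\ep_k$, over which the section of this set has
measure at least $\eta'_k/3$. Do the same for $y$ and $z$.

The pair $(t,t(\xi_kh+v))$ belongs to ${\cal F}_k$. By Proposition 3.1\,$a)$, there are
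$q_x,q_y,q_z$ in the three sections, such that
$$
\|t(\xi_kh+v)+\Delta_tN_k(q_x,q_y,q_z)\|\leq\delta_k.
$$
The extended triple is heavy. The defects of $\Gamma_k$ and $u$ have norm at most $3\delta_k$ each.
So the defect of $S_k$ differs from $t(1-\xi_k)h$ by at most $7\delta_k\leq7\gamma_kt^p$. It
therefore equals $th'$, where $\|h'\|\leq20(1-\xi_k)^pr_{k-1}+7\gamma_k\leq20r_k$.
\qed

\vskip4mm
{\bf Proof of Theorem 1.3\,$a)$.} By symmetry, we may assume that $t\leq\frac12$. Let $A,B$ be Borel
sets in $E$ of measures $a,b$, and suppose first that $\rho=a^{1-t}b^t\in(0,1)$. The set
$(1-t)A+tB$ is a Souslin set and is thus $\mu$-measurable, cf.\ [Bog]. Assume that its measure is at
most $\rho$. Then it is disjoint from a Borel set $C$ with $\mu(C)\geq c:=1-\rho$.

Since $\tau_k\to0$ and $\eta_k\to0$, there is a least $k\geq1$ such that
$$
t\geq\tau_k\qquad{\rm and}\qquad\min\{a,b,c\}\geq\eta_k.
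$$
Choose $c_1\in(c,c^{1-\psi_k})$, with $c_1<\eta_{k-1}$ in case $k>1$ and $c<\eta_{k-1}$. Then choose
$\lambda\in[\frac12,1)$ so close to 1 that
$$
(\lambda c)^{1-\psi_k}\geq c_1,\qquad\lambda\rho+c_1>1.
$$
Take compact sets ${\cal A},{\cal B},{\cal C}\subset\Omega^*$, mapped by $S$ into $A,B,C$ and having
probabilities at least $\lambda a$, $\lambda b$, $\lambda c$.

\vskip2mm
{\it Step} 1: There is a good and heavy triple in $\Omega_{k-1}$. For $k=1$ the only triple has
these properties, since $\eta'_1\leq\eta_1/2$. Let $k>1$. We have
$$
\frac{s-\eta'_k}{1-\eta'_k}\geq s^{1/(1-\psi_k)}\qquad{\rm for}\ \ \eta_k/2\leq s\leq1,
$$
because this holds at both endpoints and the right-hand side is convex. Hence the compact set
$A_1=\{x\in\Omega_{k-1}:P({\cal A}|x)\geq\eta'_k\}$ has measure at least
$(\lambda a)^{1/(1-\psi_k)}$. Put
$$
A_2=(1-s)A_1+s\,\Omega_{k-1},\qquad{\rm where}\ \ 1-s=(1-\psi_k)^2.
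$$
By the log-concavity of $P_{k-1}$, the set $A_2$ has measure at least
$(\lambda a)^{1-\psi_k}\geq\lambda a$. Define $B_1,B_2,C_1,C_2$ in the same way. Then $B_2$ and $C_2$
have measures at least $\lambda b$ and $c_1$.

By the minimality of $k$, Lemma 5.1 applies on $\Omega_{k-1}$ to the sets $A_2,B_2,C_2$ and the
numbers $\lambda a,\lambda b,c_1$. By (\ref{psi}), the triple which it provides can be moved into
$A_1\times B_1\times C_1$ with a change in the defect of at most $3\delta_k\leq3r_{k-1}t^p$.
The new triple is good and heavy.

\vskip2mm
{\it Step} 2: Passage to the limit. Apply Lemma 5.2 at the stages $k,k+1,\dots$ We obtain points
$x,y,z\in\Omega$ whose projections to $\Omega_j$ form a good and heavy triple for each $j\geq k$.
Each projection of $x$ is the projection of a point of $\cal A$. As $\cal A$ is compact,
$x\in\cal A$. Similarly, $y\in\cal B$ and $z\in\cal C$. Since $t\geq\tau_j$ for $j\geq k$, we have
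$\|\Delta_tS_j(x,y,z)\|\leq20r_j\to0$. Thus
$$
S(z)=(1-t)S(x)+tS(y)\in C\cap\big((1-t)A+tB\big),
$$
which is a contradiction.

\vskip2mm
This proves the strict inequality for $0<\rho<1$. The case $\rho=0$ is trivial. If $\rho=1$,
approximate $A$ from inside by compact sets. These have measure less than 1, because the support of
$\mu$ is unbounded, so the previous case applies.
\qed


\section{Collinear points and convex sets}

\noindent
It remains to see that the relations imposed on triples have not aligned four points.
The term $\Gamma_k$ takes any four points off a line, and we show that the later
stages cannot bring them back.

\vskip4mm
{\bf Proof of Theorem 1.3\,$b)$.} Suppose that $\omega^1,\dots,\omega^4\in\Omega^*$ have distinct
collinear images $S(\omega^l)=x+s_lh$. Let $\Lambda$ and $\Phi$ correspond to $s_1,\dots,s_4$, and put
$$
\phi_k=\Phi\big(S_k(\omega^l)\big),\qquad\phi'_k=\Phi\big(S'_k(\omega^l)\big).
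$$
Then $\phi_k\to0$. Below, $k$ is large, and $c,C$ denote positive constants which do not depend on
$k$. By the definition of $\Omega^*$,
\be\label{close}
|\phi_k-\phi'_k|\leq\|\Lambda\|_p\,\ep_k.
\en
Since $\Gamma_k$ takes its values in a separate direct summand,
\be\label{split}
\phi'_k=\Phi\big((S_{k-1}+N_k)(\omega^l)\big)+\Phi\big(\Gamma_k(\omega^l)\big).
\en

Fix a real coordinate in which the four points $\omega^l$ do not all agree, and let $\zeta_l$ be
its values. The vectors $(\zeta_l)$ and $(\zeta_l^2)$ cannot both lie in the kernel of $\Lambda$.
For otherwise $\zeta_l$ would be a non-constant affine function of $s_l$ whose square agrees with an
affine function at four points. Hence, by (\ref{split}),
\be\label{low}
\phi'_k\geq c\,\sigma_k^p.
\en

For an upper bound, note that $C_0\beta_j+\theta_{j-1}\leq r_j$ for large $j$, by (III) and since
$\beta_j/r_j\to0$. So the inequality (\ref{add}) is available for $N_j$, by Proposition 3.1\,$c)$.
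Together with (\ref{split}), (\ref{close}) and (\ref{theta}), it gives
$$
\phi_{j-1}\leq\phi'_j+\theta_{j-1}\|\Lambda\|_p\leq\phi_j+(\ep_j+\ep_{j-2})\,\|\Lambda\|_p.
$$
Sum over $j\geq k+2$, using $\phi_j\to0$ and $\ep_j\leq\ep_{j-1}/2$. We get $\phi_{k+1}\leq C\ep_k$,
and then $\phi'_{k+1}\leq C\ep_k$ by (\ref{close}). At the stage $k+1$ we use (\ref{mult}) instead:
$$
\phi_k\leq\Big(1+\frac{C_0(\beta_{k+1}+M_k)}{r_{k+1}}\Big)\phi'_{k+1}
\leq C\,\frac{1+M_k}{r_{k+1}}\,\ep_k\leq C\,2^{-k}\sigma_k^p.
$$
The last inequality comes from (\ref{eps}). By (\ref{close}) and (\ref{eps}), a bound of the same
form holds for $\phi'_k$. This contradicts (\ref{low}) for large $k$.
\qed

\vskip4mm
{\bf Proof of Theorem 1.3\,$c)$.} If $K$ is a convex Borel set, then $\frac12K+\frac12K=K$. The
strict inequality in $a)$ therefore excludes $0<\mu(K)<1$. A bounded set cannot have measure one,
since the support of $\mu$ is unbounded.
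\qed


\section{Failure of localization and dilation}

\noindent
{\bf Proof of Theorem 1.4.} A non-degenerate segment contains at most three points of $Z$. So, for
$B\subset Z$, we have $m_{[x,y]}(B)>0$ only if $x=y\in B$. This proves $b)$.

For $a)$, it suffices to consider measures on segments, since Theorem 1.1 is valid on any finite
dimensional subspace. As $\mu$ has no atoms, there are disjoint compact sets $K_1,K_2\subset Z$ of
measure greater than $\frac13$. The functions
$$
u_n=\big(1-n\,{\rm dist}(\cdot,K_1)\big)^+-\tfrac13,\qquad
v_n=\big(1-n\,{\rm dist}(\cdot,K_2)\big)^+-\tfrac13
$$
are bounded and Lipschitz, and have positive integrals with respect to $\mu$. Suppose that, for every
$n$, both have positive integrals with respect to some hyperbolic probability measure $\nu_n$ on a
segment.

Let $K_{i,n}$ be the closed $\frac1n$-neighborhood of $K_i$. Then $\nu_n(K_{i,n})>\frac13$ for
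$i=1,2$. For large $n$ the two neighborhoods are disjoint, so $\nu_n$ is not a point mass.
By Borell's characterization [Bor], it has a unimodal density. It is thus a mixture of uniform
distributions on a nested family of segments. One of these segments has more than a third of its
length in $K_{1,n}$, and one has more than a third of its length in $K_{2,n}$. The longer of the two
meets both sets. Shortening it to its first and last points in $K_{1,n}\cup K_{2,n}$, we get a segment
$[x_n,y_n]$ with endpoints in this union, which meets both sets and satisfies
$$
m_{[x_n,y_n]}(K_{1,n}\cup K_{2,n})>\tfrac13.
$$
Along a subsequence, $x_n\to x$ and $y_n\to y$. The segment $[x,y]$ meets both $K_1$ and $K_2$, so
$x\neq y$. The set of those $t\in[0,1]$ for which $(1-t)x_n+ty_n\in K_{1,n}\cup K_{2,n}$ for
infinitely many $n$ of the subsequence has measure at least $\frac13$. For all such $t$, we have
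$(1-t)x+ty\in K_1\cup K_2\subset Z$. This contradicts Theorem 1.3\,$b)$. Hence $u=u_n$ and $v=v_n$ have
the required property for some $n$.
\qed

\vskip4mm
{\bf Remark 7.1.} The bound on small deviations in [B-M], Corollary 7.3, fails as well. Take
$B\subset Z$ with $\mu(B)=\frac13$, and let $u=\ep$ on $B$ and $u=1$ elsewhere, where $0<\ep<1$.
For all $x,y\in E$, the set of $t\in(0,1)$ such that $u((1-t)x+ty)\leq\ep\,u(x)$ has measure zero.
Thus the modulus of regularity of $u$ vanishes at $\ep$. Yet $u$ has median 1, and
$\mu\{u\leq\ep\}=\frac13$.

\vskip4mm
{\bf Remark 7.2.} No such example exists on a separable $p$-Banach space $E$ whose dual separates
points, such as $\ell_p$. In that case there is a continuous linear injection $T:E\to\R^\infty$.
It maps log-concave measures to log-concave measures and Borel sets to Borel sets. A non-degenerate
segment which meets $T(B)$ in positive length lies in $T(E)$, so $(T(B))^\delta=T(B^\delta)$.
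Hence (\ref{dil}) on $\R^\infty$ implies (\ref{dil}) on $E$.


\end{document}
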